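\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A direct proof of Shirokov's upper bounds\\ for the Holevo quantity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Shirokov's two-sided estimate for the Holevo quantity in terms of the differences between the states of an ensemble and an arbitrary reference state. It covers all finite and countable ensembles on a separable Hilbert space. The proof averages one pair of standard inequalities for the relative entropy, and uses neither conditional entropies nor finite-dimensional approximation.

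The same pair of inequalities replaces the truncation argument behind Shirokov's bound for generalized ensembles of finite average energy. For a positive Hamiltonian whose partition function is finite at some temperature, we obtain a stronger bound which has no auxiliary parameter and does not involve the energy of the reference state.
\end{abstract}

\section{Introduction and preliminaries}

No measurement can extract more classical information from an ensemble $\{p_i,\rho_i\}$ of quantum states than its Holevo quantity \cite{Hol},
$$
\chi(\{p_i,\rho_i\})\doteq\sum_i p_iH(\rho_i\|\bar\rho),\qquad \bar\rho=\sum_ip_i\rho_i,
$$
where $H(\cdot\|\cdot)$ is the quantum relative entropy. Since this quantity can be hard to evaluate, one looks for estimates in terms of probabilities and distances. Estimates through pairwise fidelities or trace distances were found in \cite{Aud,BH,RFZ}.

Shirokov \cite{Sh} measured distances from a freely chosen reference state $\sigma$. His main result \cite[Proposition 1]{Sh} is the inequality
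\begin{equation}\label{abs}
\bigl|\chi(\{p_i,\rho_i\})-\varepsilon(\chi_+-\chi_-)\bigr|\leq g(\varepsilon)\doteq(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon .
\end{equation}
Here $\varepsilon=\frac12\sum_ip_i\|\rho_i-\sigma\|_1$, and $\chi_\pm$, assumed finite, are the Holevo quantities of two ensembles built from the positive and negative parts of the operators $\rho_i-\sigma$. The other bounds of \cite{Sh} are derived from it.

In \cite{Sh} inequality (\ref{abs}) is deduced from an estimate for the conditional mutual information \cite[Proposition 1]{CHI}. To reach the constant $g(\varepsilon)$, the proof of that estimate truncates five states by finite rank projectors and applies the Alicki--Fannes--Winter method \cite{AF,Win} to the extended conditional entropy of \cite{Kuz}. It then removes the truncation by semicontinuity and monotonicity. A later argument \cite{Sh25}, based on an entropy inequality from \cite{ABD}, has a smaller error term. It gives only the upper estimate, and only for $\sigma=\bar\rho$ of finite entropy.

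In this paper we prove (\ref{abs}) in one step, in any dimension. The ingredients are known. The two decompositions in (\ref{afw}) below are the device of Alicki, Fannes and Winter. The two inequalities in (\ref{sand}) are those used, for normalized states, in Winter's treatment of relative entropy distances \cite[Lemma 7]{Win}, which is the argument closest to ours. Our observation is that they should be applied to each member of the ensemble separately and without normalization. The different weights of the three ensembles then contribute only a bounded scalar term, which is the same for both decompositions. No entropy is ever subtracted, so there is nothing to truncate. For finite ensembles in finite dimensions the earlier proof needs no truncation either, and the saving in that special case is small.

We then turn to the energy-constrained bound \cite[Proposition 2]{Sh}, whose original proof adds an energy cutoff and an approximation by discrete ensembles. Comparing every state with the operator $\sigma+cI$, for a suitable $c>0$, makes both steps unnecessary and gives a better bound. The last section records the consequences for the Holevo capacity.\medskip

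Throughout, $\HH$ is a separable Hilbert space, $I$ is its unit operator and $\St(\HH)$ is the set of states on it. Logarithms are natural, $0\cdot\infty=0$, and $\eta(x)=-x\log x$, so that
$$
g(x)=\eta(x)-\eta(1+x).
$$
We write $H(\rho)=\Tr\eta(\rho)$, $S(\{p_i\})=\sum_i\eta(p_i)$ and $h_2(x)=\eta(x)+\eta(1-x)$ for the von Neumann, Shannon and binary entropies.

The relative entropy of two states takes values in $[0,+\infty]$. For every finite or countable ensemble and every state $\omega$ we have Donald's identity \cite{Don}, \cite[Lemma 4]{HS}
\begin{equation}\label{donald}
\sum_ip_iH(\rho_i\|\omega)=\chi(\{p_i,\rho_i\})+H(\bar\rho\|\omega)
\end{equation}
and the standard bounds \cite{OP}
\begin{equation}\label{rough}
\chi(\{p_i,\rho_i\})\leq S(\{p_i\}),\qquad \chi(\{p_i,\rho_i\})\leq H(\bar\rho).
\end{equation}

We use the relative entropy $H(A\|B)=\Tr A(\log A-\log B)$ also for unnormalized operators. Precisely, for states $\rho,\omega$ and numbers $a\geq0$, $b>0$,
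\begin{equation}\label{scale}
H(a\rho\|b\omega)\doteq aH(\rho\|\omega)+a\log(a/b).
\end{equation}
For positive trace-class operators $A,B,C,D$ with $C,D\neq0$,
\begin{equation}\label{sand}
\begin{aligned}
H(A\|C+D)+H(B\|C+D)&\leq H(A+B\|C+D)\\
&\leq H(A\|C)+H(B\|D),
\end{aligned}
\end{equation}
with the value $+\infty$ allowed. The second inequality is the joint convexity of the relative entropy in homogeneous form \cite{Lin,OP}.\footnote{Lindblad's definition contains the additional term $\Tr(B-A)$, which is linear and does not affect this inequality.} By (\ref{scale}), the first one says that
$$
qH(\alpha\|\omega)+(1-q)H(\beta\|\omega)\leq H(q\alpha+(1-q)\beta\|\omega)+h_2(q)
$$
for states $\alpha,\beta,\omega$ and $q\in[0,1]$. This is (\ref{donald}) and (\ref{rough}) for an ensemble of two states.

Tightness is understood as in \cite{Sh}.

\begin{definition}
An inequality $u\leq v$ between nonnegative functions is \emph{tight} if the ratio $u/v$ takes values arbitrarily close to $1$.
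\end{definition}

\section{Estimates for the Holevo quantity}

\subsection{Discrete ensembles}

Fix a finite or countable ensemble $\{p_i,\rho_i\}$ and a state $\sigma$ in $\St(\HH)$. Put
$$
\varepsilon_i=\tfrac12\|\rho_i-\sigma\|_1,\quad
\varepsilon=\sum_ip_i\varepsilon_i,\quad
t_i=\frac{p_i\varepsilon_i}{\varepsilon},\quad
\tau_i^\pm=\frac{[\rho_i-\sigma]_\pm}{\varepsilon_i},
$$
where $[\,\cdot\,]_\pm$ denote the positive and negative parts. We assume that $\varepsilon>0$, since otherwise the Holevo quantity vanishes. If $\varepsilon_i=0$, then $t_i=0$ and we take for $\tau_i^\pm$ arbitrary states. Write
$$
\chi=\chi(\{p_i,\rho_i\}),\qquad \chi_\pm=\chi(\{t_i,\tau_i^\pm\}).
$$
The following is \cite[Proposition 1]{Sh}, stated so as to allow infinite values.

\begin{proposition}\label{main}
The inequalities
\begin{equation}\label{two}
\chi+\varepsilon\chi_-\leq\varepsilon\chi_++g(\varepsilon),\qquad
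\varepsilon\chi_+\leq\chi+\varepsilon\chi_-+g(\varepsilon)
\end{equation}
hold in $[0,+\infty]$. In particular, if $\chi_+$ is finite, then so are $\chi$ and $\chi_-$, inequality (\ref{abs}) holds, and
\begin{equation}\label{ub}
\chi\leq\varepsilon(\chi_+-\chi_-)+g(\varepsilon)\leq\varepsilon\chi_++g(\varepsilon).
\end{equation}
In all cases
\begin{equation}\label{ub2}
\chi\leq\varepsilon S(\{t_i\})+g(\varepsilon),\qquad
\chi\leq\varepsilon H\Bigl(\sum_it_i\tau_i^+\Bigr)+g(\varepsilon).
\end{equation}
The bounds (\ref{abs}), (\ref{ub}) and (\ref{ub2}) are tight. Each value $\varepsilon\in(0,1]$ is attained by an ensemble and a reference state for which $\chi-\varepsilon(\chi_+-\chi_-)=h_2(\varepsilon)$.
\end{proposition}

\begin{proof}
Consider the operators
\begin{equation}\label{afw}
W_i\doteq\rho_i+\varepsilon_i\tau_i^-=\sigma+\varepsilon_i\tau_i^+ .
\end{equation}
Their average is $\bar W=\sum_ip_iW_i=(1+\varepsilon)\omega$ for some state $\omega$. Put
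$$
M_i=H(W_i\|\bar W)+\eta(\varepsilon_i).
$$
Let $W_i=\alpha_i+\varepsilon_i\beta_i$ stand for either decomposition in (\ref{afw}). Then $\bar W=\bar\alpha+\varepsilon\bar\beta$, where $\bar\alpha=\sum_ip_i\alpha_i$ and $\bar\beta=\sum_it_i\beta_i$. Apply (\ref{sand}) to $(A,B,C,D)=(\alpha_i,\varepsilon_i\beta_i,\bar\alpha,\varepsilon\bar\beta)$. In view of (\ref{scale}) this gives
\begin{align*}
M_i&\geq H(\alpha_i\|\omega)+\varepsilon_iH(\beta_i\|\omega)-(1+\varepsilon_i)\log(1+\varepsilon),\\
M_i&\leq H(\alpha_i\|\bar\alpha)+\varepsilon_iH(\beta_i\|\bar\beta)-\varepsilon_i\log\varepsilon .
\end{align*}
All terms are bounded below uniformly in $i$, so we may average with the weights $p_i$. Using $p_i\varepsilon_i=\varepsilon t_i$, and (\ref{donald}) in the first line, we get
$$
X+\eta(1+\varepsilon)\leq\sum_ip_iM_i\leq X+\eta(\varepsilon),
$$
where $X=\chi(\{p_i,\alpha_i\})+\varepsilon\chi(\{t_i,\beta_i\})$. The middle term is the same for both decompositions, while $X=\chi+\varepsilon\chi_-$ for the first and $X=\varepsilon\chi_+$ for the second. Since $\eta(\varepsilon)-\eta(1+\varepsilon)=g(\varepsilon)$, this proves (\ref{two}). The bounds (\ref{abs}), (\ref{ub}) and (\ref{ub2}) follow from (\ref{two}), $\chi_-\geq0$ and (\ref{rough}).

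For the last two assertions take orthogonal pure states $\rho_1=\sigma$ and $\rho_2$ with probabilities $1-\varepsilon$ and $\varepsilon$. Then $\chi=h_2(\varepsilon)$, $t_2=1$, $\tau_2^+=\rho_2$ and $\chi_\pm=0$. In each of the bounds (\ref{abs}), (\ref{ub}) and (\ref{ub2}) the quantity $h_2(\varepsilon)$ is estimated by $g(\varepsilon)$, and $h_2(\varepsilon)/g(\varepsilon)\to1$ as $\varepsilon\to0$.
\end{proof}

The explicit bounds of \cite[Corollary 1]{Sh} follow at once.

\begin{corollary}\label{explicit}
For an ensemble of $n\leq\infty$ states in dimension $d\leq\infty$,
$$
\chi\leq\min\Bigl\{\bigl(\sup\nolimits_i\varepsilon_i\bigr)S(\{p_i\}),\ \varepsilon\log n,\ \varepsilon\log d\Bigr\}+g(\varepsilon).
$$
\end{corollary}

\begin{proof}
Use (\ref{ub2}). For the first entry note that
$\varepsilon S(\{t_i\})\leq-\varepsilon\sum_it_i\log p_i=\sum_i\varepsilon_i\eta(p_i)$.
\end{proof}

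\begin{remark}
Joint convexity is used in full only for the second inequality in (\ref{two}). All the upper bounds on the Holevo quantity in this paper use just its special case $H(\sigma+B\|\sigma+D)\leq H(B\|D)$. In finite dimensions this case needs only the operator concavity of the logarithm. Indeed, the latter shows that
$$
Y\mapsto\Tr\eta(Y)-\Tr\eta(\sigma+Y)=1+\int_0^1\Tr\sigma\log(Y+s\sigma)\,ds
$$
is concave on positive operators. The special case says exactly that its value at $B$ lies below its tangent at $D$. A singular $D$ is treated as the limit of $D+\delta I$.
\end{remark}

For $\sigma=\bar\rho$ of finite entropy, the term $g(\varepsilon)$ in (\ref{ub}) can be lowered to $h_2(\varepsilon)$ \cite{Sh25}. This improvement does not extend to all reference states.

\begin{example}
Take the qubit states $|0\rangle\langle0|$ and $|1\rangle\langle1|$ with equal probabilities, and let $\sigma$ be the projector onto $(|0\rangle+|1\rangle)/\sqrt2$. Then $\varepsilon=1/\sqrt2$. The states $\tau_i^\pm$ are pure and $\tau_i^-=I-\tau_i^+$, so $\chi_+=\chi_-$. Hence $\chi-\varepsilon(\chi_+-\chi_-)=\log2>h_2(\varepsilon)$.
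\end{example}

\subsection{Generalized ensembles with finite average energy}

A generalized ensemble is a Borel probability measure $\mu$ on $\St(\HH)$. If its average state $\bar\rho=\int\rho\,\mu(d\rho)$ has finite entropy, then its Holevo quantity satisfies \cite[Proposition 1]{HS}
\begin{equation}\label{chi-mu}
\chi(\mu)\doteq\int H(\rho\|\bar\rho)\,\mu(d\rho)=H(\bar\rho)-\int H(\rho)\,\mu(d\rho).
\end{equation}
We write $D(\mu|\sigma)=\frac12\int\|\rho-\sigma\|_1\,\mu(d\rho)$ for the mean distance to a state $\sigma$, called the metric divergence in \cite{Sh}.

Let the Hamiltonian $G$ be a positive self-adjoint operator such that
\begin{equation}\label{gibbs}
\Tr e^{-\lambda G}<+\infty\quad\text{for some }\lambda>0,
\end{equation}
and let $E_0$ be its least eigenvalue. For $E\geq E_0$ put
$$
F_G(E)=\sup\{H(\rho):\Tr G\rho\leq E\}.
$$
This is finite, being at most $\lambda E+\log\Tr e^{-\lambda G}$ by the Gibbs variational principle.

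\begin{proposition}\label{energy}
Let $G\geq0$ satisfy (\ref{gibbs}), and let $E\geq E_0$ and $\varepsilon\in(0,1]$. If a generalized ensemble $\mu$ has $\Tr G\bar\rho\leq E$ and $D(\mu|\sigma)\leq\varepsilon$ for some state $\sigma$, then
\begin{equation}\label{en}
\chi(\mu)\leq\varepsilon F_G\Bigl(E_0+\frac{E-E_0}{\varepsilon}\Bigr)+g(\varepsilon)\leq\varepsilon F_G(E/\varepsilon)+g(\varepsilon).
\end{equation}
The first bound exceeds the supremum of $\chi(\mu)$ over all such ensembles by at most $g(\varepsilon)$.
\end{proposition}

\begin{remark}\label{compare}
Inequality (\ref{en}) implies \cite[Proposition 2]{Sh}. That proposition takes $E=\Tr G\bar\rho$ and $\varepsilon=D(\mu|\sigma)$, requires $\Tr G\sigma<+\infty$, and asserts that
$$
\chi(\mu)\leq(\varepsilon'+\delta)\widehat F(E/\delta)+h_2(\delta)+g(\varepsilon'),\qquad
\varepsilon'=\frac{\varepsilon+\kappa\delta}{1-\delta},
$$
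for all $\delta\in(0,\frac12]$. Here $\kappa=\frac12(1+\Tr G\sigma/E)$, and $\widehat F$ is a nonnegative increasing concave function on $[0,+\infty)$ majorizing $F_G$. For such a function $x\widehat F(E/x)$ is nondecreasing in $x$, so
$$
\varepsilon F_G(E/\varepsilon)\leq(\varepsilon+\delta)\widehat F\Bigl(\frac{E}{\varepsilon+\delta}\Bigr)\leq(\varepsilon+\delta)\widehat F(E/\delta).
$$
It remains to note that $\varepsilon\leq\varepsilon'$ and that $g$ is increasing.
\end{remark}

\begin{proof}[Proof of Proposition \ref{energy}]
Let $\bar\rho=\sum_kr_k|k\rangle\langle k|$, $r_k>0$, be a spectral decomposition. By continuity there is $c\in(0,\max_kr_k]$ such that the numbers $m_k=\min\{r_k,c\}$ sum to $\varepsilon$. One of them equals $c$, so $c\leq\varepsilon$. Define the state $\tilde\rho=\varepsilon^{-1}\sum_km_k|k\rangle\langle k|$ and the bounded operator $K=\log(\sigma+cI)$.

Let $\rho$ be a state of finite entropy and $x=\frac12\|\rho-\sigma\|_1$. Write $\rho+x\tau^-=\sigma+x\tau^+$ as in (\ref{afw}), and put $\Omega=\sigma+c\tau^+$. By (\ref{sand}),
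$$
H(\rho\|\Omega)+H(x\tau^-\|\Omega)\leq H(\sigma+x\tau^+\|\sigma+c\tau^+)\leq x\log\frac xc .
$$
By (\ref{scale}) the second term on the left is at least $x\log\frac{x}{1+c}$. Since $\Omega\leq\sigma+cI$ and the logarithm is operator monotone, we obtain
\begin{equation}\label{point}
-H(\rho)-\Tr\rho K\leq H(\rho\|\Omega)\leq x\log\frac{1+c}{c}.
\end{equation}
As $H(\bar\rho)\leq F_G(E)<+\infty$, formula (\ref{chi-mu}) applies and $\mu$-almost every state has finite entropy. Integrating the outer inequality in (\ref{point}) gives
\begin{equation}\label{int}
\chi(\mu)\leq H(\bar\rho)+\Tr\bar\rho K+\varepsilon\log\frac{1+c}{c}.
\end{equation}

Put $s_k=\langle k|\sigma|k\rangle$. Jensen's inequality and $m_k\leq c$ give
$$
\langle k|K|k\rangle\leq\log(s_k+c)\leq\log(s_k+m_k)+\log(c/m_k).
$$
The last term vanishes unless $m_k=r_k$. Therefore
\begin{align*}
H(\bar\rho)+\Tr\bar\rho K&\leq\sum_kr_k\log\frac{s_k+m_k}{r_k}+\sum_km_k\log\frac{c}{m_k}\\
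&\leq\log(1+\varepsilon)+\varepsilon H(\tilde\rho)+\varepsilon\log\frac c\varepsilon ,
\end{align*}
where the first sum is again estimated by Jensen's inequality. Together with (\ref{int}) and $c\leq\varepsilon$ this yields
$$
\chi(\mu)\leq\varepsilon H(\tilde\rho)+g(\varepsilon).
$$
The operator $\bar\rho-\varepsilon\tilde\rho$ is positive and has trace $1-\varepsilon$, so $\varepsilon\Tr G\tilde\rho\leq E-(1-\varepsilon)E_0$. This proves the first inequality in (\ref{en}). The second holds because $E_0\geq0$.

For the last assertion let $\sigma$ be a pure ground state, and let $\omega=\sum_jw_j\omega_j$ be a decomposition into pure states of any state with energy at most $E_0+(E-E_0)/\varepsilon$. Give $\sigma$ the probability $1-\varepsilon$ and $\omega_j$ the probability $\varepsilon w_j$. This ensemble satisfies both constraints, and its Holevo quantity is $H((1-\varepsilon)\sigma+\varepsilon\omega)\geq\varepsilon H(\omega)$.
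\end{proof}

Two steps of this proof have precedents. The outer inequality in (\ref{point}) also follows from Audenaert's bound on the skew divergence by the trace distance \cite{Aud}. Cutting the eigenvalues of a state at a fixed level is a familiar device in continuity bounds for the entropy, see for example \cite{Sh22}.

\section{Upper bounds for the Holevo capacity}

The Holevo capacity $C_\chi(\Phi)$ of a channel $\Phi:A\to B$ is the supremum of $\chi(\{p_i,\Phi(\rho_i)\})$ over input ensembles. Given an input Hamiltonian $G_A$, the constrained capacity $C_\chi(\Phi,G_A,E)$ is the same supremum over ensembles with $\Tr G_A\bar\rho\leq E$.

\begin{corollary}
Suppose that $\frac12\|\Phi(\rho)-\sigma\|_1\leq\varepsilon$ for some state $\sigma$, some $\varepsilon\in(0,1]$ and all input states $\rho$. If the output dimension $d_B$ is finite, then
$$
C_\chi(\Phi)\leq\varepsilon\log d_B+g(\varepsilon).
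$$
If the output Hamiltonian $G_B\geq0$ satisfies (\ref{gibbs}) and $E_*=\sup\{\Tr G_B\Phi(\rho):\Tr G_A\rho\leq E\}$ is finite, then
$$
C_\chi(\Phi,G_A,E)\leq\varepsilon F_{G_B}(E_*/\varepsilon)+g(\varepsilon).
$$
\end{corollary}

\begin{proof}
Apply Corollary \ref{explicit} and Proposition \ref{energy}, respectively, to the output ensembles.
\end{proof}

With $\varepsilon$ equal to the Chebyshev radius of the output set, the first inequality is that of \cite[Proposition 3]{Sh}. By Remark \ref{compare}, the second implies the inequality of \cite[Proposition 4]{Sh}.

\begin{thebibliography}{99}

\bibitem{AF} R. Alicki, M. Fannes, ``Continuity of quantum conditional information'', J. Phys. A \textbf{37}, L55--L57 (2004).

\bibitem{Aud} K.M.R. Audenaert, ``Quantum skew divergence'', J. Math. Phys. \textbf{55}, 112202 (2014); arXiv:1304.5935.

\bibitem{ABD} K. Audenaert, B. Bergh, N. Datta, M.G. Jabbour, \'A. Capel, P. Gondolf, ``Continuity bounds for quantum entropies arising from a fundamental entropic inequality'', arXiv:2408.15306.

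\bibitem{BH} J. Bri\"et, P. Harremo\"es, ``Properties of classical and quantum Jensen--Shannon divergence'', Phys. Rev. A \textbf{79}, 052311 (2009).

\bibitem{Don} M.J. Donald, ``Further results on the relative entropy'', Math. Proc. Cambridge Philos. Soc. \textbf{101}, 363--373 (1987).

\bibitem{Hol} A.S. Holevo, ``Bounds for the quantity of information transmitted by a quantum communication channel'', Probl. Inf. Transm. \textbf{9}, 177--183 (1973).

\bibitem{HS} A.S. Holevo, M.E. Shirokov, ``Continuous ensembles and the $\chi$-capacity of infinite-dimensional channels'', Theory Probab. Appl. \textbf{50}, 86--98 (2005); arXiv:quant-ph/0408176.

\bibitem{Kuz} A.A. Kuznetsova, ``Quantum conditional entropy for infinite-dimensional systems'', Theory Probab. Appl. \textbf{55}, 709--717 (2011).

\bibitem{Lin} G. Lindblad, ``Expectations and entropy inequalities for finite quantum systems'', Commun. Math. Phys. \textbf{39}, 111--119 (1974).

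\bibitem{OP} M. Ohya, D. Petz, \emph{Quantum Entropy and Its Use}, Springer, Berlin, 1993.

\bibitem{RFZ} W. Roga, M. Fannes, K. \.Zyczkowski, ``Universal bounds for the Holevo quantity, coherent information and the Jensen--Shannon divergence'', Phys. Rev. Lett. \textbf{105}, 040505 (2010).

\bibitem{Sh} M.E. Shirokov, ``Upper bounds for the Holevo quantity and their use'', arXiv:1703.05671. Statement numbers refer to the arXiv text.

\bibitem{CHI} M.E. Shirokov, ``Tight continuity bounds for the quantum conditional mutual information, for the Holevo quantity and for capacities of quantum channels'', arXiv:1512.09047.

\bibitem{Sh22} M.E. Shirokov, ``Close-to-optimal continuity bound for the von Neumann entropy and other quasi-classical applications of the Alicki--Fannes--Winter technique'', Lett. Math. Phys. \textbf{113}, 121 (2023); arXiv:2207.08791.

\bibitem{Sh25} M.E. Shirokov, ``Upper bounds on the Holevo quantity arising from the fundamental entropic inequality'', arXiv:2506.05335.

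\bibitem{Win} A. Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints'', Commun. Math. Phys. \textbf{347}, 291--313 (2016); arXiv:1507.07775.

\end{thebibliography}

\end{document}
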